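# Model size and the limits of importance sampling for planning under uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling helps scenario-based planners for partially observable Markov decision processes (POMDPs) to notice rare, costly events. Its benefit depends on the sampling distribution and also on how the hidden state is represented. We determine the worst-case limit when both are chosen optimally. Consider tasks with $n$ states, horizon $D$, nonnegative costs, and fixed action and observation sets $A$ and $Z$. Allow each task to be rewritten with $N=n^d$ states and nonnegative costs, and sampled with any unnormalized importance sampler. Estimating the optimal cost within a factor of two, by searching at most $|A|^D$ policies that include an optimal one, takes
$$(|A||Z|)^{(1+o(1))D/d}$$
scenarios in the worst case, as $d\to\infty$ and $D/\log N\to\infty$ with $\log N=n^{o(1)}$. The lower bound allows approximate models, history-dependent sampling, and dependent scenarios. Even with resampling, $n^{1-o(1)}$ particles can be necessary in every such model.

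**Keywords**
Planning under uncertainty, POMDP, importance sampling, lower bounds, nonnegative rank

## 1. Introduction

A robot with incomplete information must often plan around accidents that are unlikely but expensive. A planner such as DESPOT (Somani et al., 2013; Ye et al., 2017) optimizes its policy on $K$ simulated scenarios, and it cannot avoid an accident that none of them contains. Luo et al. (2019) therefore proposed IS-DESPOT, which samples dangerous scenarios more often and reweights them. They bound its error in terms of the largest importance weight, and they learn the sampling distribution offline. How small could $K$ become if this design were carried out perfectly?

The sampling distribution is only part of the design. The guarantees for IS-DESPOT do not depend on the number of states, so one may also give it a larger model of the same task. This can matter a great deal. Suppose that a hidden coin is tossed before each of $D$ binary actions, and a penalty is charged if every action matches its coin. By always choosing the minority outcome among the surviving scenarios, a plan avoids the penalty in any set of fewer than $2^D$ scenarios. Yet tossing each coin *after* the action leaves all policy values unchanged, and then one importance-sampled scenario is exact. A lower bound for one representation may thus reflect only a poor modeling choice.

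We prove bounds that hold across representations. For finite-horizon tasks with $n$ states and nonnegative costs, the results are as follows (see Section 3).

- For $d>1$, every task with positive optimal cost has an exact model with $n^d$ states in which about $n(|A||Z|)^{D/(d-1)}$ scenarios suffice, times the usual factor for accuracy and policy complexity. The rarity of the costs plays no role.
- For fixed $A$ and $Z$, large $n$, and long horizons, some task requires about $(|A||Z|)^{D/(d+O(1))}$ scenarios with unnormalized weights. This holds in every sufficiently accurate model with nonnegative costs and $n^d$ states, up to $2^{n^{c_0}}$ states for a small constant $c_0$. Ordinary Monte Carlo sampling of the original model nearly attains this number.
- In the same range of model sizes, particle methods with resampling can require almost $n$ particles, which is enough to store the exact belief.

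Thus, for large $d$, raising the number of states to the power $d$ reduces the worst-case number of scenarios to about the $d$th root of the size of the full belief tree, and no further.

The main obstacle to the lower bound is that the designer may know the optimal cost. A model could charge that amount up front and simulate only the excess. We construct a task whose excess cost has no small nonnegative model, and then show that almost all cost in a small model lies on paths that have predicted many future actions (see Section 4).

## 2. Background

### 2.1. POMDP preliminaries

A POMDP $M$ has finite sets $S,A,Z$, with $|A|\ge2$ and $|Z|\ge1$, an initial belief $b_0$, and a horizon $D$. At step $t$, the agent takes action $a_t$ in state $s_{t-1}$ and pays $c_t(s_{t-1},a_t)\ge0$. The next state and observation are drawn from $p_t(s_t,z_t\mid s_{t-1},a_t)$.

Costs and kernels may depend on time, which includes discounting. Storing a clock and the last observation gives the usual stationary form and multiplies the number of states by at most $(D+1)|Z|$.

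A *policy* $\pi$ maps every action–observation history to an action. A *plan* is a policy that follows a fixed sequence in $A^D$. Write $C_\pi$ for the expected total cost, $C^*=\min_\pi C_\pi$, and $J(a)$ for the least cost of a policy that starts with $a$. Throughout, $\log$ has base two and
$$\Lambda=\log(|A||Z|).$$

A *$\delta$-surrogate* of $M$ is a POMDP $M'$ with the same $A,Z,D$ and nonnegative costs, such that
$$|C'_\pi-C_\pi|\le\delta C_\pi\qquad\text{for every policy }\pi. \tag{1}$$
It is *exact* if $\delta=0$. Its states need not be related to those of $M$. It may postpone random choices, integrate out variables, remember part of the history, or move costs between steps. Primes denote quantities in $M'$.

### 2.2. Importance sampling

A *scenario* for $M'$ is a random object that assigns a path $\zeta_{0:t}=(s_0,a_1,s_1,z_1,\dots,s_t,z_t)$ and a weight $w_t\ge0$ to each action sequence $a_{1:t}$. Extending the action sequence extends the path. We require
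$$\mathbb E\big[w_t\mathbf 1\{\zeta_{0:t}=\zeta\}\big]\le p'(\zeta\mid a_{1:t}) \tag{2}$$
for every action sequence and path.

Sampling from an importance distribution $q$ with weights $p'/q$ satisfies (2). This includes the unnormalized estimator of Luo et al. (2019). It also allows $q$ to depend on the entire past, with unlimited memory and computation.

Running $\pi$ on each of $K$ scenarios gives the estimate
$$\hat C_\pi=\frac1K\sum_{i=1}^K\sum_{t=1}^D w^i_{t-1}\,c'_t(s^i_{t-1},a^i_t). \tag{3}$$
Unless stated otherwise, the scenarios may have different distributions and arbitrary dependence.

### 2.3. Related work

Upper bounds for scenario trees are given by Somani et al. (2013), Ye et al. (2017), and Luo et al. (2019), and for particle beliefs by Lim et al. (2023). Other work learns importance distributions (Danesh et al., 2022) or changes the sampled state through Rao–Blackwellization (Doucet et al., 2000; Lee et al., 2024, 2026).

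Chatterjee and Diaconis (2018) characterize the sample size for a given target and importance distribution. Lower bounds for particular particle filters are known in high-dimensional estimation (Bickel et al., 2008) and in planning (Du et al., 2020). These results fix the state representation. We know of no earlier lower bound on scenarios that ranges over all models of a given size. A related question in automata theory trades states against nondeterminism (Goldstine et al., 1990; see also Kuperberg and Majumdar, 2019). There the automaton must preserve a language. In our task every policy has positive cost, and only approximate values must be preserved.

Our tools come from the study of linear programming formulations through nonnegative rank (Yannakakis, 1991). Comparing inputs with different numbers of witnesses is an idea of Rothvoß (2017), developed by Göös et al. (2018). Lemma 2 adapts the lifting method of Göös et al. (2016) and Kothari et al. (2017), using the greedy partition of Göös et al. (2017) and a hash in the style of Alon et al. (1992). Lemma 1 is a list-decoding property of random codes (compare Cheraghchi et al., 2013), proved by Maurey's empirical method. Multiplying signs across rounds is familiar from streaming XOR lemmas (Assadi and Vishvajeet, 2021). The upper bound adapts the zero-variance change of measure (L'Ecuyer and Tuffin, 2008). We prove the versions that we need.

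## 3. Model size and the number of scenarios

### 3.1. Overview

A state drawn from a set of size $N$ can record about $\log N/\Lambda$ steps of history. A model can therefore postpone sampling the hidden state for that long. Each time it does sample, it loses a factor of at most $n$. This suggests
$$K\approx n^{D\Lambda/\log N}=(|A||Z|)^{D/d},\qquad N=n^d.$$
The theorems below show that this exponent is asymptotically right. Their proofs are in the Appendix.

### 3.2. Upper bound

**Theorem 1.** *Let $M$ have $n\ge2$ states and $C^*>0$, and let $d>1$. There are an exact surrogate with at most $n^d$ states and a history-dependent importance distribution with the following property. Let $\Pi$ be a finite class of policies containing an optimal one, $\alpha\in(0,1/3)$, and $\tau\in(0,1)$. With*
$$K\ge17\,n\,(|A||Z|)^{D/(d-1)}\,\frac{\ln(2|\Pi|/\tau)}{\alpha^2}$$
*independent scenarios, with probability at least $1-\tau$,*
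$$\Big|\min_{\pi\in\Pi}\hat C_\pi-C^*\Big|\le\alpha C^*,$$
*and the first action $a$ of every minimizer satisfies $J(a)\le\frac{1+\alpha}{1-\alpha}C^*$.*

For the policy trees no larger than an optimal tree $\pi^*$, we have $\ln|\Pi|=O(|\pi^*|\Lambda)$. The distribution is constructed from optimal costs, so the theorem describes what a perfect design achieves. It does not provide an efficient way to find that design.

### 3.3. Lower bound

**Theorem 2.** *Fix $A$, $Z$, and $\varepsilon\in(0,1/2)$, and put $\delta=\varepsilon^3/3000$. There are $c_0>0$ and $n_0$ such that the following holds whenever*
$$n\ge n_0,\qquad n\le N=n^d\le2^{n^{c_0}},\qquad D\ge(\log N)/c_0.$$
*Let $K_0=(|A||Z|)^{D/(d+3+\Lambda)}$. There is a POMDP with at most $n$ states and horizon $D$ such that:*

*(a) Its optimal cost is $C^*=1$ and is attained by a plan. Its only cost is a single fixed penalty, which every policy incurs with probability at least $1/K_0$.*

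*(b) For every $\delta$-surrogate with at most $N$ states and every family of $K\le K_0^{1-\varepsilon}$ scenarios,*
$$\Pr\Big(\min_{\mathbf a\in A^D}\hat C_{\mathbf a}<\varepsilon\Big)\ge1-\varepsilon. \tag{4}$$

By part (a), Chernoff's bound, and a union bound, $O(DK_0)$ ordinary Monte Carlo scenarios estimate the costs of all plans within a factor of two. By part (b), remodeling and importance sampling together save at most a factor $O(DK_0^\varepsilon)$.

The error in (4) also causes wrong decisions. Offer the agent a fallback with known cost $\varepsilon$, charged without simulation. With probability at least $1-\varepsilon$, the planner declines it. Its expected cost is then at least $1$, however it replans later.

When $|Z|=1$, every plan is a policy tree with at most $D$ internal nodes, so the failure does not come from large policies. If the fallback also takes $D$ nodes, no size penalty $\lambda|\pi|$ with $\lambda\ge0$ makes the planner choose it.

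To combine the bounds, consider any POMDP with at most $n$ states, horizon $D$, and $C^*>0$, together with a class $\Pi$ of at most $|A|^D$ policies containing an optimal one. Take the least number of scenarios, over all exact surrogates with at most $N$ states, for which $\min_\Pi\hat C_\pi\in[C^*/2,2C^*]$ with probability at least $2/3$. Let $K^*(n,N,D)$ be the worst case of this number.

**Corollary 1.** *Fix $A$ and $Z$, and write $N=n^d$. If $d\to\infty$, $D/\log N\to\infty$, and $\log\log N/\log n\to0$, then*
$$K^*(n,N,D)=(|A||Z|)^{(1+o(1))D/d}.$$

### 3.4. Resampling

A scenario follows a single path. A particle filter can also discard some paths and duplicate others. We treat this case for $|Z|=1$.

A *particle method* assigns to each $a_{1:t}$ a random nonnegative measure $\hat b_t$ supported on at most $K$ states. For every plan, we require $\mathbb E\hat b_0\le b'_0$ and
$$\mathbb E[\hat b_t(s')\mid\hat b_0,\dots,\hat b_{t-1}]\le\sum_s\hat b_{t-1}(s)\,p'_t(s'\mid s,a_t). \tag{5}$$
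Its estimate is $\hat C_{\mathbf a}=\sum_{t,s}\hat b_{t-1}(s)c'_t(s,a_t)$. This covers any combination of unbiased importance sampling, splitting, and resampling.

**Theorem 3.** *Let $|Z|=1$, and let $\varepsilon,\delta,n,N$ be as in Theorem 2. There is a POMDP with at most $n$ states, horizon $O(\log N)$, and $C^*=1$, such that (4) holds for every particle method with $K\le n^{1-\varepsilon}$ on every $\delta$-surrogate with at most $N$ states.*

The exponent is optimal, since exact belief propagation in the original model is a particle method with $K=n$.

## 4. The hard task

### 4.1. Overview

The task has $T$ rounds followed by a final stage. The history of the rounds determines a sign $\sigma$. A small state can retain $\sigma$ only by anticipating part of each round. In the final stage, the agent declares a sign and colors $m+1$ objects with $m$ colors. Its expected cost is $1$ if the sign is correct. Otherwise it is the number of pairs with equal colors, which is at least $1$ by the pigeonhole principle.

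Both cases cost at least $1$, but a small model cannot extract this common part. It must know $\sigma$ on almost all paths that carry cost.

Every observation is uniform on $Z$ and independent of everything else. Two fixed actions represent the bits $0$ and $1$. When a bit is expected, all other actions count as $0$. We set $c_0=\varepsilon\delta/40000$ and take $n$ sufficiently large throughout.

### 4.2. The rounds

Let $r$ be the largest power of two with $2r+1\le n$. Put
$$k=\lceil(d+3)\log n/\Lambda\rceil,\qquad X=(A\times Z)^k,$$
so that $|X|\ge Nn^3$. A *sign pattern* is a function $\chi:X\to\{\pm1\}$ that is a product of $k$ signs, each depending on one coordinate.

**Lemma 1.** *For $r\ge8$, there are sign patterns $\chi_1,\dots,\chi_r$ with the following property. For every distribution $\mu$ on $X$ with $\max_x\mu(x)\le1/(256r^2)$, at most $385\ln|X|$ indices $y$ satisfy $|\mathbb E_\mu\chi_y|>1/2$.*

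Fix these patterns. The first $k$ action–observation pairs of round $t$ form a word $x_t\in X$. The next $\log r$ actions specify an index $y_t\in[r]$. Define
$$\sigma=\prod_{t=1}^T\chi_{y_t}(x_t).$$
Since $r>(n-1)/4$ and $\ln|X|=O(n^{c_0})$,
$$\theta:=\frac{385\ln|X|}{r}\le\tfrac14\,n^{-(1-\varepsilon/8)}. \tag{6}$$

### 4.3. The final stage

Let $Q$ be the largest power of two with $Q^9\le n$, and let $\mathbb F$ be the field with $Q$ elements. Put $j=\lceil64\log N/\log Q\rceil$. Let $m$ be the power of two in $[12j/\delta,24j/\delta)$, and put $\ell=m+1$. The choice of $c_0$ gives
$$\ell\le25j/\delta,\qquad \ell\le Q^{\delta/800},\qquad m^{2\ell}\le Q^{j/16}. \tag{7}$$
The colors form the group $\Omega=\mathbb F_2^{\log m}$. Fix a surjective $\mathbb F_2$-linear map $P:\mathbb F\to\Omega$.

The agent enters, bit by bit and in this order:

1. a sign $\beta\in\{\pm1\}$;
2. a polynomial $u$ over $\mathbb F$ of degree less than $2\ell$;
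3. a list $v=(v_1,\dots,v_\ell)$ of keys $v_i=(v_{i1},v_{i2},v_{i3})\in\mathbb F^3$.

These define a coloring and its number of collisions:
$$\kappa_i(u,v)=P\big(v_{i2}\,u(v_{i1})+v_{i3}\big),\qquad G(u,v)=\#\{i<i':\kappa_i=\kappa_{i'}\}\ge1.$$
For uniform $(u,v)$, the coloring is uniform on $\Omega^\ell$. We arrange that the expected cost, given the complete history, is
$$\mathbf 1\{\beta=\sigma\}+\mathbf 1\{\beta\ne\sigma\}\,G(u,v). \tag{8}$$
Some coloring has exactly one collision, so $C^*=1$, and a plan attains it.

### 4.4. The hidden states

At the start of each round, the environment draws a uniform hidden index $\hat y\in[r]$. It multiplies a running sign by $\chi_{\hat y}(x_t)$, one coordinate at a time. It then compares $y_t$ with $\hat y$ and enters a cost-free absorbing state at the first mismatch. This uses $2r+1$ states. Given the history, it survives all rounds with probability $r^{-T}$, and then holds $\sigma$.

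Put $\rho_1=1/\big(\binom\ell2Q^6\big)$. If $\beta=\sigma$, a surviving environment schedules the penalty with probability $\rho_1$. Otherwise it guesses a pair $i<i'$ and the two keys uniformly. It evaluates $u$ at the two guessed points as the bits arrive, checks the keys, and schedules the penalty if both guesses are right and the colors agree. This happens with probability $\rho_1G(u,v)$ and uses at most $\ell^2Q^8+2\le n$ states.

One further step charges the penalty $1/\rho$, where $\rho=r^{-T}\rho_1$. This gives (8).

A round takes at most $L=(d+3+\Lambda)\log n/\Lambda\le5\log N$ steps. The final stage takes
$$5\ell\log Q+2\le8200(\log N)/\delta\le\varepsilon D/4$$
steps. Choose $T=\lfloor(1-\varepsilon/4)D/L\rfloor$ and pad the end with idle steps. Since $\varepsilon D/(4L)\ge1$,
$$K_0=n^{D/L},\qquad(1-\varepsilon/2)D/L\le T\le D/L-1. \tag{9}$$
In particular, $\rho\ge n^{-T-1}\ge1/K_0$, which proves Theorem 2(a).

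## 5. Discussion

Luo et al. (2019) suggest learning features and refining the importance distribution iteratively. Theorem 2 limits the worst-case benefit of both, since it covers every distribution that they could produce. It also covers Rao–Blackwellization when the resulting model has at most $N$ states.

The assumption of nonnegative costs cannot be dropped. With signed costs, a model can charge $C^*$ with probability close to one and restore the correct expectations on a very unlikely branch. A single scenario then almost always reports an answer supplied by the designer.

The results have several limitations. Self-normalized weights need not satisfy (2), so normalized IS-DESPOT is not covered. For $|Z|>1$, the plans in Theorem 2 have short descriptions but need not be small policy trees. Finally, the task is artificial and $n_0$ is very large. The theorems restrict general guarantees and do not predict performance on a particular benchmark.

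## 6. Conclusion

For nonnegative costs and unnormalized weights, and in the regime of Corollary 1, the best model with $n^d$ states and the best importance distribution need $(|A||Z|)^{(1+o(1))D/d}$ scenarios in the worst case. The exponent is attained by postponing state sampling for as long as the model can remember the history. The exact exponent for each fixed $d$, and the corresponding question for normalized weights, remain open.

## A. Appendix: Proofs

### A.1. Theorem 1

*The model.* Divide time into blocks of $k_1=1+\lfloor(d-1)\log n/\Lambda\rfloor$ steps. A surrogate state records the state of $M$ at the start of the current block and the action–observation pairs since then. This requires at most $n(|A||Z|)^{k_1-1}\le n^d$ states.

Given this record and an action, charge the conditional expected cost in $M$ and draw the next observation from its conditional law. At the end of a block, draw the new state of $M$ jointly with that observation. By the Markov property, this surrogate is exact. It samples $B=\lceil D/k_1\rceil$ states of $M$ before the last action, and
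$$n^B\le n(|A||Z|)^{D/(d-1)}.$$
We work in the surrogate from now on.

*Reduced costs.* Let $J(h,a)$ be the optimal remaining cost after history $h$ if the next action is $a$, and put $J(h)=\min_aJ(h,a)$. For nonempty $h$, set $\lambda(h,a)=J(h)/J(h,a)$, using $1$ when this is undefined. Set $\lambda(\emptyset,a)=\min\{1,2C^*/J(a)\}$. Define
$$\tilde c_t=c'_t\prod_{i\le t}\lambda(h_{i-1},a_i)\le c'_t.$$
Backward induction, using $\lambda(h,a)J(h,a)=J(h)$, shows that every policy starting with $a$ has expected reduced cost $\min\{J(a),2C^*\}$. Under an optimal policy, $\tilde c_t=c'_t$ on all feasible paths.

Let $V(\zeta)$ be the *largest* expected remaining reduced cost from a path $\zeta$, for a controller that sees the entire path. Put $V_0=\mathbb E V(s_0)$. Fix a deterministic maximizing controller. Substituting any fixed sequence of $B$ sampled states into it gives an ordinary policy, which agrees with the controller whenever that sequence occurs. Summing over the sequences gives
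$$V_0\le2n^BC^*.$$

*The distribution.* Define
$$q^*(s_0)\propto b_0(s_0)V(s_0),\qquad q^*(s',z\mid\zeta,a)\propto p'(s',z\mid\zeta,a)\,V(\zeta,a,s',z),$$
using the natural law when a normalizer vanishes. As long as $V$ is positive, the corresponding weights satisfy $w^*_0V(s_0)=V_0$ and, by Bellman's equation,
$$w^*_{t-1}V(\zeta_{0:t-1})\ge w^*_{t-1}\tilde c_t+w^*_tV(\zeta_{0:t}).$$
At the step where $V$ first vanishes, this holds with the last term omitted, and no reduced cost follows. Hence the weighted reduced cost is at most $V_0$ on every feasible path.

Obtain $q$ by mixing each draw from $q^*$ with the natural law, giving the latter probability $1/(D+1)$. Every feasible path now has positive probability. Each weight that multiplies a positive reduced cost grows by at most $(1+1/D)^D\le e$. The weighted reduced cost of a scenario is therefore unbiased and lies in $[0,2en^BC^*]$.

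Its mean is at least $C^*$ for every policy. Since $6e<17$, Chernoff's bounds and a union bound give, with probability at least $1-\tau$,
$$\hat C_{\pi^*}\le(1+\alpha)C^*,\qquad \hat C_\pi\ge(1-\alpha)\min\{J(a_\pi),2C^*\}\quad(\pi\in\Pi).$$
Here $\pi^*\in\Pi$ is a fixed optimal policy and $a_\pi$ is the first action of $\pi$. Both claims follow because $(1+\alpha)/(1-\alpha)<2$. □

### A.2. Lemma 1

Draw a random sign pattern by choosing all values of its factors independently and uniformly. Then $\mathbb E[\chi(x)\chi(x')]=0$ for $x\ne x'$.

Put $k_2=\lceil128\ln(8r^2)\rceil\le385\ln r$. A tuple in $X^{k_2}$ *flags* $\chi$ if the average of $\chi$ over the tuple exceeds $1/4$ in absolute value. Call the tuple *thin* if it flags a random pattern with probability at most $r^{-2}$.

Draw $\chi_1,\dots,\chi_r$ independently. The probability that some thin tuple flags at least $i$ of them is at most $|X|^{k_2}r^ir^{-2i}$. This is less than $1$ when $i>385\ln|X|$. Fix patterns for which each thin tuple flags at most $385\ln|X|$.

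Now let $\mu$ be as in the lemma, and draw a tuple from $\mu^{k_2}$. By Hoeffding's inequality, the empirical mean of a fixed pattern deviates by at least $1/8$ with probability at most $2e^{-k_2/128}\le1/(4r^2)$. For a random pattern,
$$\Pr\big(|\mathbb E_\mu\chi|\ge1/8\big)\le64\sum_x\mu(x)^2\le\frac1{4r^2}.$$
The tuple therefore flags a random pattern with probability at most $1/(2r^2)$ on average. By Markov's inequality, it is thin with probability at least $1/2$.

With probability at least $1-1/(4r)$, it flags every $\chi_y$ with $|\mathbb E_\mu\chi_y|>1/2$. Some tuple has both properties, which proves the lemma. □

### A.3. Two functionals for the final stage

For $i=1,2,3$, draw a coloring as follows. Choose $i$ disjoint pairs in $[\ell]$ uniformly, and give the resulting $\ell-i$ pairs and singletons distinct, uniformly random colors. Then draw $(u,v)$ uniformly among the inputs with that coloring. Write $E_i$ for expectation under this law, on which $G=i$. Define
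$$\Psi=E_3-(3-\delta)(E_2-E_1),\qquad \Phi=\delta E_3+(3-\delta)(E_2-E_1).$$
Then $\Psi+\Phi=(1+\delta)E_3$, and
$$\Psi(1)=1,\qquad\Psi(G)=\delta,\qquad\Phi(1)=\delta,\qquad\Phi(G)\le4. \tag{10}$$
Thus each functional almost vanishes on one of the two cases in (8). Both are nevertheless almost nonnegative on anything that a small model can compute.

**Lemma 2.** *If $f(u,v)$ is a sum of $R$ nonnegative rank-one matrices, then $\Psi(f)$ and $\Phi(f)$ are at least $-\eta R\|f\|_\infty$, where $\eta=21N^{-4}$.*

*Proof.* Either functional has the form $\mathbb E[f(u,v)\psi(\kappa(u,v))]$, with $(u,v)$ uniform and $|\psi|\le H:=7m^\ell$.

*Step 1: the marginals of $\psi$ on at most $2j$ coordinates are nonnegative.* Fix such a set of coordinates. Given that exactly $t$ of the $i$ pairs lie inside it, its coloring has a law that does not depend on $i$, by symmetry. It suffices to show that each $t\in\{0,1,2,3\}$ receives nonnegative signed mass.

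Let $p_t$ be the probability that $t$ specified pairs among the $i$ lie inside the set. This also does not depend on $i$. Given that event, another pair lies inside with probability at most $(2j/\ell)^2\le\delta^2/36$. The probability of exactly $t$ pairs therefore lies between $(1-\delta^2/12)\binom itp_t$ and $\binom itp_t$.

Let $\psi_i$ be the coefficient of $E_i$ in the functional. For $t=0,1,2,3$, the sums $\sum_i\psi_i\binom it$ are
$$(1,\delta,\delta,1)\ \text{ for }\Psi,\qquad(\delta,3+2\delta,3+2\delta,\delta)\ \text{ for }\Phi.$$
Also, $\sum_i|\psi_i|\binom it\le12$. Each signed mass is thus at least $(\delta-\delta^2)p_t\ge0$.

*Step 2: a character bound.* Let $\varphi$ be a nontrivial character of $\Omega^\ell$. It takes values $\pm1$, and we write $|\varphi|$ for the number of coordinates on which it depends. For every set $\mathcal U'$ of at least $Q^\ell$ polynomials,
$$\mathbb E_v\Big[\big(\mathbb E_{u\in\mathcal U'}\varphi(\kappa(u,v))\big)^2\Big]\le Q^{-\ell}+(2\ell/Q)^{|\varphi|}\le Q^{-|\varphi|/2}. \tag{11}$$
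To see this, expand the square over $u,u'$. For each coordinate $i$ on which $\varphi$ depends, averaging over $v_{i2}$ gives $\mathbf 1\{u(v_{i1})=u'(v_{i1})\}$. Distinct polynomials agree at fewer than $2\ell$ points, and $u=u'$ has probability at most $Q^{-\ell}$. The last inequality uses (7).

*Step 3: rectangles.* Let $f$ be the indicator of $\mathcal U\times\mathcal V$. We partition $\mathcal V$ greedily. While the remaining set has density at least $Q^{-j/4}$, choose a maximal $I\subseteq[\ell]$ such that some value of $v_I$ has probability at least $(Q^{1/4}/Q^3)^{|I|}$ in that set. The empty set qualifies. Remove the part $\mathcal V'$ with this value.

The density of $\mathcal V'$ is at least $Q^{-j/4}(Q^{1/4}/Q^3)^{|I|}$ and at most $Q^{-3|I|}$. Hence $|I|\le j$. By maximality, for every $I'$ disjoint from $I$, the law of $v_{I'}$ in $\mathcal V'$ is at most $Q^{|I'|/4}$ times the uniform law.

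On $\mathcal V'$, the colors $\kappa_I$ depend only on $u$. Partition $\mathcal U$ by their values and discard parts with fewer than $Q^\ell$ elements. Including the remainder of $\mathcal V$, the total density of discarded pairs is at most
$$Q^{-j/4}+m^jQ^{-\ell}\le2m^\ell Q^{-j/8}.$$

Consider a retained cell $\mathcal U'\times\mathcal V'$, on which $\kappa_I=\kappa^\circ$. For a character $\varphi$ of the other coordinates, let $\mu_\varphi$ be its mean on the cell. By Cauchy–Schwarz, the bound on the law of $v_{I'}$, and (11),
$$|\mu_\varphi|\le Q^{-|\varphi|/8}.$$
Fourier expansion of the law of the coloring gives
$$\mathbb E_{\rm cell}\,\psi=\sum_\varphi\mu_\varphi M_\varphi,\qquad M_\varphi=\mathbb E_\kappa[\psi\varphi\mid\kappa_I=\kappa^\circ],$$
where $\kappa$ is uniform in the definition of $M_\varphi$.

We always have $|M_\varphi|\le H$. If $|\varphi|\le j$, Step 1 applied to $\mathbf 1\{\kappa_I=\kappa^\circ\}(1\pm\varphi)$ gives $|M_\varphi|\le M_1$. Moreover, $\mu_1=1$, and (7) gives
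$$\sum_{\varphi\ne1}|\mu_\varphi|\le(1+mQ^{-1/8})^\ell-1\le1.$$
The terms with $|\varphi|\le j$ therefore have a nonnegative sum. The others contribute at least $-Hm^\ell Q^{-j/8}$.

Summing over cells and discarded pairs, the functional on the rectangle is at least
$$-3Hm^\ell Q^{-j/8}\ge-21Q^{-j/16}\ge-\eta.$$

*Step 4: general matrices.* Integrating over the level sets of its two factors expresses a nonnegative rank-one matrix as a combination of rectangles, with total weight equal to its largest entry. For each of the $R$ summands, that entry is at most $\|f\|_\infty$. □

### A.4. Theorem 2

Part (a) was proved in Section 4.4. Fix a $\delta$-surrogate $M'$ with at most $N$ states.

Choose the actions in the rounds independently and uniformly: from $A$ while entering $x_t$, and from the two bit actions while entering $y_t$. Write $\Pr$ for the resulting law in $M$, and $\Pr',\mathbb E'$ for the law in $M'$ under its natural dynamics. Fix all actions after $v$ arbitrarily.

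Let $\bar s$ be the state of $M'$ at the end of the rounds, and let $C_0$ be the expected cost paid by then. Let $f_{s,\beta}(u,v)$ be the expected remaining cost from $\bar s=s$ when the agent enters $(\beta,u,v)$.

The next lemma covers this remaining cost by two parts, each of which almost excludes one value of $\sigma$.

**Lemma 3.** *There are nonnegative functions $g_+,g_-$ on the states such that $g:=g_++g_-$ satisfies $g(s)\ge E_3f_{s,+}$. Moreover, for every sign $\hat\sigma$ determined by the history of the rounds,*
$$C_0+\mathbb E'g_{\hat\sigma}(\bar s)\le5\Pr(\hat\sigma\ne\sigma)+28\delta. \tag{12}$$

*Proof.* Conditioning on the state between $u$ and $v$ writes $f_{s,\beta}$ as a sum of $N+1$ nonnegative rank-one matrices. The extra term is the cost paid before that point. Put $\epsilon_\beta(s)=\eta(N+1)\|f_{s,\beta}\|_\infty$. By Lemma 2, both
$$F_\beta(s)=\Psi(f_{s,\beta})+\epsilon_\beta(s),\qquad \tilde F_\beta(s)=\Phi(f_{s,\beta})+\epsilon_\beta(s)$$
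are nonnegative.

Every policy costs at most $\ell^2$ in $M'$. Hence $\Pr'(\bar s=s)\|f_{s,\beta}\|_\infty\le\ell^2$ for each $s$ and $\beta$, and
$$\mathbb E'[\epsilon_+(\bar s)+\epsilon_-(\bar s)]\le2\eta N(N+1)\ell^2\le\delta. \tag{13}$$

Now let $\beta$ be any function of the history of the rounds. Averaging (1) over the random actions and using (8) gives, for every $(u,v)$,
$$C_0+\mathbb E'f_{\bar s,\beta}(u,v)=\Pr(\beta=\sigma)+\Pr(\beta\ne\sigma)G(u,v)+\Delta(u,v),$$
where $|\Delta|\le\delta G$. Either functional maps $\Delta$ to a number of absolute value at most $\delta\sum_ii|\psi_i|\le12\delta$. Applying the functionals and using (10) and (13), we obtain
$$C_0+\mathbb E'F_\beta(\bar s)\le\Pr(\beta=\sigma)+14\delta,\qquad \mathbb E'\tilde F_\beta(\bar s)\le4\Pr(\beta\ne\sigma)+14\delta.$$

Set $g_\pm=F_\mp+\tilde F_\pm$. Adding the first inequality with $\beta=-\hat\sigma$ to the second with $\beta=\hat\sigma$ proves (12). Finally, $g(s)\ge F_+(s)+\tilde F_+(s)\ge(1+\delta)E_3f_{s,+}$. □

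Fix a round $t$. Let $h$ be the action–observation history before it, and let $s$ be the state just after $x_t$. Call a word $x$ *heavy* for $(h,s)$ if
$$\Pr{}'(x_t=x\mid h,s)>1/(512r^2).$$
Call $(h,s)$ *diffuse* if it has positive probability and its heavy words have total conditional probability at most $1/2$.

For a diffuse pair, let $\mu$ be the law of $x_t$ given $(h,s)$ and given that $x_t$ is not heavy. Its atoms are at most $1/(256r^2)$. Define
$$Y(h,s)=\{y:|\mathbb E_\mu\chi_y|>1/2\}.$$
For all other pairs, put $Y(h,s)=\emptyset$. By Lemma 1, $|Y(h,s)|\le\theta r$. A path *hits* round $t$ if $y_t\in Y(h,s)$, and *misses* it otherwise.

**Lemma 4.** *For every round $t$,*
$$\mathbb E'[g(\bar s)\mathbf 1\{\text{round }t\text{ is missed}\}]\le346\delta.$$

*Proof.* Given $(h,s)$, the word $x_t$ is independent of all later actions, states, and observations. This follows from the Markov property and the independence of the actions.

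Suppose first that $(h,s)$ is diffuse. Condition also on everything later in the rounds, with $y_t\notin Y(h,s)$. This fixes $\bar s$ and every factor of $\sigma$ except $\chi_{y_t}(x_t)$. With probability at least $1/2$, the word is not heavy, and then each sign has probability at least $1/4$. Thus $g(\bar s)$ is at most eight times the conditional mean of $g_\sigma(\bar s)$. By (12) with $\hat\sigma=\sigma$, diffuse pairs contribute at most $8\cdot28\delta=224\delta$.

For the other pairs, let $\mathcal H$ be the set of histories in which $x_t$ is heavy for $(h,s')$ for some state $s'$. For each $h$, there are at most $512r^2N$ such words. In the original model, $x_t$ is uniform given $h$, so
$$\Pr(\mathcal H)\le512r^2N/|X|\le\delta.$$
Apply (12) once with $\hat\sigma=\sigma$ and once with this sign reversed on $\mathcal H$. Adding gives
$$\mathbb E'[g(\bar s)\mathbf 1_{\mathcal H}]\le28\delta+33\delta=61\delta.$$
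Given a pair that is not diffuse, $\mathcal H$ has probability more than $1/2$ and is independent of $\bar s$. Such pairs therefore contribute at most $122\delta$. □

*Proof of Theorem 2(b).* Complete the random actions to a plan $\mathbf a$ by taking $\beta=+1$ and drawing $(u,v)$ independently from the law defining $E_3$. The plan is independent of the scenarios.

Condition on one scenario. The pair $(h,s)$ in round $t$, and all earlier hits, are determined by the actions before $y_t$. Since $y_t$ is uniform, the conditional probability of a hit is at most $\theta$. Any specified $i$ rounds are thus all hit with probability at most $\theta^i$.

By (6) and (9), the probability that some scenario misses fewer than $\varepsilon T/4$ rounds is at most
$$K\,2^T\theta^{(1-\varepsilon/4)T}\le K\,n^{-(1-3\varepsilon/8)T}\le K_0^{-\varepsilon/8}\le\varepsilon/2. \tag{14}$$

Let $R_i$ and $S_i$ be the weighted costs of scenario $i$ during and after the rounds. Outside the event in (14), $\hat C_{\mathbf a}$ is at most
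$$W=\frac1K\sum_{i=1}^K\Big(R_i+\frac4{\varepsilon T}\sum_{t=1}^TS_i\,\mathbf 1\{\text{scenario }i\text{ misses round }t\}\Big).$$
Missing a round depends only on the path up to the end of the rounds. We may therefore apply (2) to each cost term for each fixed plan, and then average over plans. Lemmas 3 and 4 give
$$\mathbb EW\le C_0+\frac4\varepsilon\cdot346\delta\le28\delta+\frac{1384\delta}{\varepsilon}\le\frac{1400\delta}{\varepsilon}.$$
By Markov's inequality, $W\ge\varepsilon$ has probability at most $1400\delta/\varepsilon^2\le\varepsilon/2$.

Together with (14), this shows that $\hat C_{\mathbf a}<\varepsilon$ with probability at least $1-\varepsilon$. The minimum over plans is no larger than $\hat C_{\mathbf a}$, which proves (4). □

### A.5. Corollary 1

The assumptions force $n\to\infty$. For each fixed $\varepsilon\in(0,1/2)$, Theorem 2 eventually applies with $\Pi=A^D$. It gives
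$$\log K^*\ge(1-\varepsilon)\frac{\Lambda D}{d+3+\Lambda}.$$
Theorem 1, with $\alpha=1/4$ and $\tau=1/3$, gives
$$\log K^*\le\frac{\Lambda D}{d-1}+\log n+\log D+O(1).$$
Now $D/d=(D/\log N)\log n$, while $\log D=\log(D/\log N)+\log\log N$. Both $\log n$ and $\log D$ are therefore $o(D/d)$. Letting $\varepsilon\to0$ completes the proof. □

### A.6. Theorem 3

Use the task of Section 4 with $T=1$ and no padding. Its horizon is $O(\log N)$. Lemmas 3 and 4 apply unchanged, with $h$ empty. Draw the random plan of Section A.4.

The measure $\hat b_k$ is determined before $y_1$ is entered and has at most $K$ support points. Except with probability $K\theta\le\varepsilon/2$, we thus have $y_1\notin Y(\emptyset,s)$ for every $s$ in its support. Call this event $\mathcal E$.

Condition on the plan and on $\hat b_0,\dots,\hat b_k$. By (5), the mean estimate of the final-stage cost is at most $\sum_s\hat b_k(s)V_{\mathbf a}(s)$, where $V_{\mathbf a}(s)$ is the expected final-stage cost in $M'$ from state $s$ at time $k$. On $\mathcal E$, this sum equals
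$$\sum_s\hat b_k(s)\,\mathbf 1\{y_1\notin Y(\emptyset,s)\}\,V_{\mathbf a}(s).$$
For each plan, $\mathbb E\hat b_k$ is at most the state distribution in $M'$. By Lemmas 3 and 4, the last expression has mean at most $346\delta$. The estimate of the cost paid during the round has mean at most $C_0\le28\delta$.

Hence $\mathbb E[\hat C_{\mathbf a}\mathbf 1_{\mathcal E}]\le374\delta$, and
$$\Pr(\hat C_{\mathbf a}\ge\varepsilon)\le\varepsilon/2+374\delta/\varepsilon\le\varepsilon.$$
Taking the minimum over plans proves the theorem. □
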